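# When Adversarial Interaction Ends the Kernel Regime: A Dissipation Law and a Three-Point Threshold for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout (2021) reported that adding a Wasserstein critic to a supervised loss pulls a wide two-layer ReLU network away from its initialization and leaves a non-homogeneous pattern in the weights. The supporting theory bounds the distance travelled from above, so it cannot show that the weights travel at all. We prove bounds in both directions for every dataset with no two parallel inputs.

When both layers of a width-$m$ network are trained with a small fixed step, the weights obey one dissipation law for all critics. It follows that no critic ends the kernel regime in $o(m)$ steps, and that every persistent critic ends it in $O(m)$ steps. The least eigenvalue of the feature Gram matrix then falls below any prescribed level, while the training error stays of the order of the critic's slope. The optimal gradient-penalized critic of Rout's model is persistent.

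When the top layer is frozen, the outcome depends on the least nonzero volume $s_3$ spanned by at most three inputs. At width $m\gg s_3^{-2}$ no critic ever ends the kernel regime, and this threshold is sharp.

## 1 Introduction

This paper determines whether, and when, an adversary moves an over-parameterized network out of the *kernel regime*, in which each neuron travels a vanishing fraction of its norm. Supervised training of a sufficiently wide network never leaves this regime (Du et al. 2019), so the cloud of neurons remains Gaussian. Rout (2021) observed experimentally that a weak critic reorganizes the cloud, and compared the effect to morphogenesis (Turing 1952).

Two obstacles stand in the way of a proof. First, the gradients in a game need not decay. Summing their norms, as is usual, then controls only $o(\sqrt m)$ steps. Second, neurons can cross the kinks of the ReLU arbitrarily often, and a positive fraction of them may gather there. Analyses of slow drift that expand around a smooth manifold of minimizers therefore do not apply.

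We overcome both obstacles by tracking the *signed* sum of the training signals. A neuron's displacement is controlled by this sum, however many kinks it crosses. The sum is in turn controlled by the network's outputs, however many neurons sit on the kinks. Our main finding is the following.

> *With two trained layers, every critic that keeps pushing collapses the random features, and it takes $\Theta(m)$ steps to do so. With one trained layer, a critic can leave the kernel regime only by exploiting inputs that are nearly, but not exactly, linearly dependent.*

The closest earlier result is by Zhang et al. (2026). They show that label noise drives a two-layer *linear* network out of the kernel regime, because oscillations of the top layer shrink the hidden layer. Our dissipation law expresses the same mechanism. It holds for ReLU networks, needs no randomness or independence in the signal, and remains valid far from initialization. The Appendix discusses further related work.

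## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma$ for the ReLU, and $\epsilon=m^{-1/2}$. Time intervals consist of integers.

**Problem Setup.** The inputs are unit vectors $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, with labels $y\in\mathbb R^n$. Neuron $j$ has parameters $\theta_j=(u_j,v_j)\in\mathbb R^d\times\mathbb R$, and $U$ has rows $u_j$. The features, outputs and errors are
$$h(u)=\sigma(X^Tu),\qquad h_j=h(u_j),\qquad z=\epsilon\sum_{j=1}^m v_jh_j,\qquad e=z-y .$$
Initially $u_j\sim\mathcal N(0,I)$ and $v_j$ is uniform on $\{\pm1\}$, all independently.

At step $t$ the generator descends $\frac12\|z-y\|^2-\sum_p g_t(x_p,z_p)$. The *critic* $g_t$ is $L$-Lipschitz in its second argument, where $0<L\le1$, and may depend on the history in any way. It enters only through its slopes
$$\gamma_p(t)=\partial_zg_t(x_p,z_p(t))\in[-L,L].$$
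Every vector in $[-L,L]^n$ arises from some critic. Rout's critics, which ignore $x$, are a special case.

**Learning Algorithm.** Put $a_{jp}=x_p^Tu_j$ and call the hyperplane $x_p^\perp$ *wall* $p$. The *gate* $\pi_{jp}$ equals $1$ (open) if $a_{jp}>0$ and $0$ (closed) if $a_{jp}<0$. On the wall it may take any value in $[0,1]$. Gradient descent with step $\eta$ is
$$u_j(t+1)=u_j(t)+\epsilon v_j(t)\sum_p r_p(t)\pi_{jp}(t)x_p, \tag{1}$$
$$v_j(t+1)=v_j(t)+\epsilon\, r(t)^Th_j(t), \tag{2}$$
where $r(t)=\eta(\gamma(t)-e(t))$. The accumulated signal is $R(t)=\sum_{i<t}r(i)$.

### 2.1 Revisiting the Pseudo-Reaction-Diffusion Model

Rout calls the part of $r$ due to $-e$ the reaction and the part due to $\gamma$ the diffusion. His experiments train both layers. His main theorem freezes the top layer and gives $\|U(t)-U(0)\|_F=O(1+\mu t)$, where $\mu$ bounds $\|\gamma\|$ and data-dependent factors are suppressed.

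### 2.2 Persistent Critics

If reaction and diffusion cancel, training stops. The following condition excludes this.

**Definition 1.** *A critic is $\alpha$-persistent if $\sum_{i<t}\|\gamma(i)-e(i)\|^2\ge\alpha t$ for all $t\ge\sqrt m$.*

Rout's critic is a bias-free ReLU network of one variable. It is therefore linear on each half-line, with slopes $c_+$ and $c_-$. Its gradient-penalized loss (Gulrajani et al. 2017), with weight $\Lambda>0$, is
$$\sum_p\Big[g(z_p)-g(y_p)+\Lambda\int_0^1\big(|g'(y_p+\tau e_p)|-1\big)^2d\tau\Big].$$

**Lemma 1.** *Suppose $|y_p|\ge2L$ for all $p$. A critic that minimizes this loss over $|c_\pm|\le L$ at every step is $L^2$-persistent.*

*Proof.* If some $|e_p|\ge2L$, then $|\gamma_p-e_p|\ge L$. Otherwise every $z_p$ has the sign of $y_p$. Take a nonempty sign class, with mean error $\bar e$. Its slope $c$ minimizes $c\bar e+\Lambda(|c|-1)^2$ on $[-L,L]$, so $c\bar e\le0$ and $|c|=L$. Hence $|c-\bar e|\ge L$, and again some $|\gamma_p-e_p|\ge L$. $\square$

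Independent label noise $\gamma_p=\pm L$ is another example. At each step, $|\gamma_1-e_1|\ge L$ with conditional probability at least $1/2$. By Azuma's inequality, this noise is $L^2/4$-persistent with probability $1-o(1)$.

## 3 Theoretical Analysis

**Assumption 1.** *For $p\ne q$ we have $x_p\ne\pm x_q$.*

**Definition 2.** *The hidden-layer and feature Gram matrices are*
$$H_{pq}=\frac1m\sum_j\pi_{jp}\pi_{jq}\,x_p^Tx_q,\qquad G=\frac1m\sum_jh_jh_j^T .$$
*Their expectations at initialization are $H^\infty$ and $G^\infty$, with least eigenvalues $\lambda_0$ and $\lambda_G$. The condition number of $H^\infty$ is $\kappa$.*

Assumption 1 is in force throughout. It implies $\lambda_0>0$ (Du et al. 2019, Theorem 3.1). It also implies $\lambda_G>0$, since $b^Th(u)$ has a kink on wall $p$ whenever $b_p\ne0$.

**Definition 3.** *Let $s_k$ be the least nonzero volume of a parallelotope spanned by at most $k$ inputs. The rank of a set of walls is the dimension of the span of their normals.*

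Suppose a set $\mathcal T$ of walls has rank $k$, and $P$ projects onto the span of its normals. Then
$$\|Pw\|\le\frac k{s_k}\max_{p\in\mathcal T}|x_p^Tw|. \tag{3}$$
Indeed, the dual vectors of any basis chosen among these normals have norm at most $1/s_k$.

Both theorems rest on a bound that does not involve the length of the path.

**Lemma 2.** (Confinement) *Let $C_0=1$ and $C_k=1+2k(C_{k-1}+2)/s_k$. On an interval $I$, let*
$$u(t+1)=u(t)+\sum_pb_p(t)\pi_p(t)x_p,$$
*where the $\pi_p(t)$ are the gates of $u(t)$. Suppose $\sqrt n\,\|\sum_{t\le i<t'}b(i)\|\le\rho$ for all $t<t'$ in $I$. Call wall $p$ touched on $J\subset I$ if $|x_p^Tu(t)|\le\rho$ for some $t\in J$. The path has diameter at most $C_k\rho$ if either*

*(i) the walls touched on $I$ have rank at most $k$, or*

*(ii) the walls within $(C_k+2)\rho$ of the starting point have rank at most $k$.*

*Proof.* Each step has length at most $\rho$, so untouched gates are constant. Let $S$ be the set of untouched open gates, let $P$ project onto the span of the touched normals, and let $P^\perp$ be the complementary projection. Then
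$$P^\perp\big(u(t')-u(t)\big)=P^\perp\sum_{p\in S}\ \sum_{t\le i<t'}b_p(i)x_p, \tag{4}$$
and this vector has norm at most $\rho$. This proves (i) for $k=0$.

Now let the rank be $k\ge1$, and assume (i) for smaller ranks. Fix $t\in I$. Grow an interval from $\{t\}$ inside $I$, one point at a time, until its touched walls have rank $k$. By induction, the path has diameter at most $(C_{k-1}+1)\rho$ on this interval. Hence $u(t)$ is within $(C_{k-1}+2)\rho$ of $k$ independent touched walls. By (3),
$$\|Pu(t)\|\le k(C_{k-1}+2)\rho/s_k .$$
This holds for every $t\in I$. Together with (4), it proves (i).

For (ii), suppose the bound holds up to time $t-1$. Up to time $t$, the path then stays within $(C_k+1)\rho$ of its start. Every wall touched by then is within $(C_k+2)\rho$ of the start, so (i) applies up to time $t$. $\square$

### 3.1 Warm-Up: One Trained Layer

**Theorem 1.** (Three-Point Threshold) *Freeze the top layer and let $\eta\le1/n$.*

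*(a) Let $E\ge1$, $B=2E+4\kappa L\sqrt n$ and $A=400\sqrt nB/(\lambda_0s_2)$. Outside an event of probability at most $3(nA)^3/(s_3\sqrt m)$, the following holds. If $\|e(0)\|\le E$, then for every critic and all $j$ and $t$,*
$$\|u_j(t)-u_j(0)\|\le\frac A{\sqrt m},\qquad \|e(t)\|\le\Big(1-\frac{\eta\lambda_0}2\Big)^tE+3\kappa L\sqrt n .$$

*(b) There is $c>0$, depending only on $n$, $L$, $\|y\|$ and a positive lower bound for $s_2$, with the following property. Let $s_3\le c$ and $m\ge1/c$. With probability at least $c\min\{1,1/(s_3\sqrt m)\}$, some critic moves a neuron by at least*
$$c\min\{1/(s_3\sqrt m),\ \sqrt m\}$$
*while keeping $\|e\|_\infty\le L/2$ from time $0$ until then.*

Take $E=\sqrt n$ and hold the parameters in (b) fixed. For small $s_3$ and large $m$, the distance in (b) exceeds $A/\sqrt m$. The conclusion of (a) therefore fails with probability $\Theta(\min\{1,1/(s_3\sqrt m)\})$ on every such dataset.

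*Proof.* We prove (a) here and (b) in the Appendix. Put $D=\epsilon A$, and call a neuron *exceptional* if it starts within $D$ of a wall. We discard three events.

1. Some neuron starts within $D$ of three independent walls. The corresponding pre-activations have joint density at most $(2\pi)^{-3/2}/s_3$, so this has probability at most $m(nD)^3/s_3$.
2. The fraction of exceptional neurons exceeds $\varphi=B/(nA)$. By Markov's inequality, this has probability at most $nD/\varphi$.
3. $\|H(0)-H^\infty\|>\lambda_0/4$. Since $\mathbb E\|H(0)-H^\infty\|_F\le n\epsilon/2$, this has probability at most $2n\epsilon/\lambda_0$.

Each of these bounds is at most $(nA)^3/(s_3\sqrt m)$.

We prove the two conclusions by induction, together with $\|R(t)\|\le4B/\lambda_0$. Assume all three up to time $t$. Then $\|r(t)\|\le B$, so $\|R\|\le5B/\lambda_0$ on $[0,t+1]$.

Apply Lemma 2(ii) with $k=2$ and $\rho=10\epsilon\sqrt nB/\lambda_0$, noting that $(C_2+2)\rho\le39\rho/s_2\le D$. Every neuron stays within $C_2\rho<D$ of its start up to time $t+1$. In particular, only exceptional neurons change gates.

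An exceptional neuron contributes at most $n\|r(t)\|/m$ to each of $z(t+1)-z(t)$ and $H(0)r(t)$. The other neurons contribute equally to both. Since $2n\varphi\le\lambda_0/4$,
$$\|z(t+1)-z(t)-H^\infty r(t)\|\le\tfrac12\lambda_0\|r(t)\| .$$
Thus
$$\|e(t+1)\|\le(1-\eta\lambda_0/2)\|e(t)\|+\tfrac32\eta\kappa\lambda_0L\sqrt n .$$
This gives the error bound at time $t+1$, and hence $\|z(t+1)-z(0)\|\le B$.

The same comparison over the whole interval gives
$$\|z(t+1)-z(0)-H(0)R(t+1)\|\le\varphi m\cdot\epsilon\sqrt n\,(C_2+1)\rho\le B .$$
Therefore $\|R(t+1)\|\le 2B/(3\lambda_0/4)\le4B/\lambda_0$, which closes the induction. $\square$

### 3.2 Main Result: Two Trained Layers

Let $T_\lambda$ be the first time at which $\lambda_{\min}(G(t))<\lambda$.

**Theorem 2.** (Dissipation and Collapse) *Train both layers. Fix the data, $\delta\in(0,1)$ and any $\lambda\in(0,\lambda_G/2]$. There are $\eta_0,c,C>0$, depending only on these, such that the following holds for $\eta\le\eta_0$ and $m\ge C$. With probability at least $1-\delta$, simultaneously for all critics:*

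*(a) We have $T_\lambda\ge cm$. For $t\le cm$ and every $j$,*
$$\|\theta_j(t)-\theta_j(0)\|\le C\|\theta_j(0)\|\Big(\frac1{\sqrt m}+\frac tm\Big).$$

*(b) For $t\le\min\{T_\lambda,cm^{3/2}\}$, we have $\|e(t)\|\le C(L+\exp(-\lambda\eta t/4))$ and*
$$\Big|\,\|U(t)\|_F^2-\|U(0)\|_F^2+\sum_{i<t}r(i)^TG(i)r(i)\Big|\le C\Big(1+\frac t{\sqrt m}\Big). \tag{5}$$

*(c) If the critic is $\alpha$-persistent and $m\ge C(\alpha\eta^2)^{-2}$, then (b) holds up to $T_\lambda$, and*
$$T_\lambda\le\frac{2(d+1)}{\lambda\alpha\eta^2}\,m,\qquad \|U(t)-U(0)\|_F\ge\frac{c\alpha\eta^2t}{\sqrt m}\quad\text{for }\sqrt m\le t\le T_\lambda .$$

*Proof.* Put $M=d+3$. Call a time *good* if $\lambda_{\min}(G)\ge\lambda$ and $\epsilon^2\sum_j\|\theta_j\|^2\le M$.

Implied constants depend only on the data, $\lambda$ and $\delta$. They do not depend on the auxiliary parameters $Q$, $K$, $\omega$ below until those have been fixed. We take $m$ large throughout.

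By (1) and (2),
$$\|\theta_j(i+1)-\theta_j(i)\|\le\epsilon\sqrt n\,\|r(i)\|\,\|\theta_j(i)\| . \tag{6}$$
In particular, no $\theta_j$ vanishes while $\|r\|\le1$. We also use the splitting
$$z(t')-z(t)=\epsilon\sum_j\big(v_j(t')-v_j(t)\big)h_j(t')+\epsilon\sum_jv_j(t)\big(h_j(t')-h_j(t)\big). \tag{7}$$

#### Reaction Term

We first show that the error stays small. A single step across a wall can increase the error. The next lemma, proved in the Appendix, shows that such increases are negligible on average.

**Lemma 3.** *For every $\zeta>0$ there is an integer $Q\ge1$ with the following property. Let $\|b\|\le1$, and let $w(i+1)=w(i)+\sum_pb_p(i)\pi_p(i)x_p$, where the $\pi_p(i)$ are the gates of $w(i)$ and $\|b(i)-b\|\le1/Q$ for $0\le i<Q$. Then*
$$b^T\big(h(w(Q))-h(w(0))\big)\ge-\zeta Q .$$

**Lemma 4.** *There are constants $Q,K,\eta_1$ with the following property. Let $t$ be good and put $E=\max\{\|e(t)\|,KL\}$. If $\eta\le\eta_1$ and $3\eta E\le1$, then $\|e\|\le2E$ on $[t,t+Q]$. If moreover $\|e(t)\|\ge KL$, then*
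$$\|e(t+Q)\|\le\exp(-\lambda\eta Q/4)\,\|e(t)\| .$$

*Proof.* Take $Q$ from Lemma 3 with $\zeta=\lambda/(4M)$. Choose $K\ge\sqrt n$, $\eta_1$ and $m$ so that $\iota=\eta Q+1/K+\epsilon Q$ is sufficiently small. Put $N_j=\|\theta_j(t)\|$. Induction over $i\in[t,t+Q]$, using (6), gives
$$\|r(i)\|\le3\eta E,\qquad \theta_j(i)=\theta_j(t)+O(\epsilon QN_j),\qquad e(i)=e(t)+O(\eta QE).$$
This proves the first claim.

Now suppose $E=\|e(t)\|$, and put $b=-e(t)/E$. Then $r(i)=\eta E(b+O(\iota))$ on this interval. Take the inner product of (7) with $b$, for $t'=t+Q$. By (2), the first sum contributes
$$\eta EQ\big(b^TG(t)b+O(\iota)\big)\ge\tfrac34\lambda\eta EQ .$$

For the second sum, apply Lemma 3 to $w=u_j/(\epsilon\eta EN_j)$. Its driving vectors $v_j(i)r(i)/(\eta EN_j)$ are within $O(\iota)\le1/Q$ of $v_j(t)b/N_j$. So neuron $j$ contributes at least $-\zeta\eta EQ\,\epsilon^2N_j^2$, and the whole sum is at least $-\frac14\lambda\eta EQ$.

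Hence $b^T(z(t+Q)-z(t))\ge\frac12\lambda\eta EQ$, and
$$\|e(t+Q)\|^2\le E^2\big(1-\lambda\eta Q+O(\eta^2Q^2)\big)\le E^2(1-\lambda\eta Q/2).\qquad\square$$

#### Diffusion Term

Fix a constant $B$. A *window* is an interval $W=[t_0,t_1]$ of length at most $\omega\sqrt m$ that starts at a good time and on which $\|z\|\le B$ and $\|r\|\le1$. Put $N_j=\|\theta_j(t_0)\|$.

The path of $R$ can have length of order $\sqrt m$ in a window. The central step is that its diameter is bounded.

**Lemma 5.** *If $\omega$ is a sufficiently small constant, then on every window $R$ has diameter $O(1)$ and each $\theta_j$ has diameter $O(\epsilon N_j)$.*

*Proof.* **Step 1: the signal controls the neurons.** By (6), the path of $\theta_j$ on $W$ has length $O(\omega N_j)$. Let $I\subset W$ be an interval on which $R$ has diameter $\rho$. For $t<t'$ in $I$, put $\Delta=R(t')-R(t)$. Summation by parts gives
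$$\begin{aligned}\sum_{t\le i<t'}v_j(i)r(i)&=v_j(t)\Delta+O(\omega N_j\rho),\\ v_j(t')-v_j(t)&=\epsilon h_j(t_0)^T\Delta+O(\epsilon\omega N_j\rho).\end{aligned} \tag{8}$$
So Lemma 2(i) applies to $u_j$ on $I$, with $k=\operatorname{rank}X$ and parameter $O(\epsilon N_j\rho)$. Let $\mathcal T_j$ be the set of touched walls, and let $S_j$ and $P_j$ be as in (4). There is a constant $K'\ge1$ such that, on $I$,
$$\operatorname{diam}\theta_j\le K'\epsilon N_j\rho,\qquad |a_{jp}|\le K'\epsilon N_j\rho\quad(p\in\mathcal T_j). \tag{9}$$
It remains to bound the diameter of $R$.

**Step 2: a large signal requires many neurons at a matching distance from the walls.** Choose $t<t'$ in $I$ with $\|\Delta\|=\rho$, and take the inner product of (7) with $\Delta$. By (8), the first sum contributes $\Delta^TG(t_0)\Delta+O(\omega\rho^2)$.

For the second sum, put
$$\xi_j=\sum_{p\in S_j}\Delta_px_p,\qquad f_j=\sum_{p\in\mathcal T_j}\big(|a_{jp}(t)|+|a_{jp}(t')|\big).$$
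Then
$$\Delta^T\big(h_j(t')-h_j(t)\big)=\xi_j^T\big(u_j(t')-u_j(t)\big)+O(\rho f_j).$$
By (3), the $P_j$-component of $u_j(t')-u_j(t)$ is $O(f_j)$. By (4) and (8), its other component is $\epsilon v_j(t)P_j^\perp\xi_j+O(\epsilon\omega N_j\rho)$. So neuron $j$ contributes
$$\epsilon^2v_j(t)^2\|P_j^\perp\xi_j\|^2+O\big(\epsilon N_j\rho f_j+\epsilon^2\omega N_j^2\rho^2\big).$$
The leading term is nonnegative. Therefore
$$2B\rho\ \ge\ \Delta^T\big(z(t')-z(t)\big)\ \ge\ \lambda\rho^2-O(\omega\rho^2)-O\Big(\rho\sum_j\epsilon N_jf_j\Big).$$
Fix $\omega$ so that the $O(\omega\rho^2)$ term is at most $\lambda\rho^2/4$. If $\rho\ge8B/\lambda$, we obtain $\sum_j\epsilon N_jf_j=\Omega(\rho)$.

Give the pair $(j,p)$ the weight $\epsilon^2N_j^2$, so that the total weight is at most $nM$. Put $\hat a_{jp}=|a_{jp}|/(\epsilon N_j)$. At one of the times $t,t'$, the weighted sum of $\hat a_{jp}$ over pairs with $p\in\mathcal T_j$ is $\Omega(\rho)$. Each of these pairs has $\hat a_{jp}\le K'\rho$. Those with $\hat a_{jp}<\varkappa\rho$ contribute at most $nM\varkappa\rho$. For a small constant $\varkappa\in(0,1)$, we conclude:

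> $(*)$ If $R$ has diameter $\rho\ge8B/\lambda$ on $I\subset W$, then at some time in $I$ the pairs with $\varkappa\rho\le\hat a_{jp}\le K'\rho$ have weight at least $\varkappa$.

**Step 3: this cannot happen at many scales.** Put $\vartheta=\varkappa/(3K')$ and $\rho_*=\max\{8B/\lambda,2/\vartheta\}$. Start from $I_1=W$, and write $\rho_l$ for the diameter of $R$ on $I_l$.

While $\rho_l\ge\rho_*$, apply $(*)$ to $I_l$, obtaining a time and a set $\mathcal P_l$ of pairs. Around that time, grow an interval $I_{l+1}\subset I_l$ with
$$\vartheta\rho_l/2\le\rho_{l+1}\le\vartheta\rho_l .$$
This is possible because adding one point increases the diameter by at most $1$.

By (9), each $\hat a_{jp}$ varies by at most $\varkappa\rho_l/3$ on $I_{l+1}$. So throughout $I_{l+1}$, the pairs in $\mathcal P_l$ satisfy
$$\hat a_{jp}\ge2\varkappa\rho_l/3>K'\rho_{l+1}.$$
They therefore belong to no later set. The sets $\mathcal P_l$ are disjoint, so there are at most $nM/\varkappa$ of them. Hence $\rho_1\le\rho_*(2/\vartheta)^{nM/\varkappa}$. The bound on $\theta_j$ follows from (9). $\square$

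**Lemma 6.** *On every window,*
$$\|U(t_1)\|_F^2-\|U(t_0)\|_F^2=-\sum_{t_0\le i<t_1}r(i)^TG(i)r(i)+O(1).$$

*Proof.* Fix a neuron and drop the index $j$, writing $N=N_j$. Take $P$ and $S$ as in Step 1, with $I=W$. By (3), (9) and Lemma 5, $Pu=O(\epsilon N)$ on $W$.

Define $\bar h_p=x_p^TP^\perp u(t_0)$ for $p\in S$, and $\bar h_p=0$ otherwise. Then $h(u(i))=\bar h+O(\epsilon N)$ on $W$. Put
$$\chi(i)=\bar h^T\big(R(i)-R(t_0)\big)=O(N).$$
Expanding the square and using (4),
$$\|u(t_1)\|^2-\|u(t_0)\|^2=2\epsilon\sum_iv(i)\big(\chi(i+1)-\chi(i)\big)+O(\epsilon^2N^2).$$

By (2), the sequence $v(i)-v(t_0)-\epsilon\chi(i)$ starts at zero and has increments $O(\epsilon^2N)$. Its total variation on $W$ is therefore $O(\epsilon N)$. By summation by parts, replacing $v(i)$ with $v(t_0)+\epsilon\chi(i)$ above costs $O(\epsilon^2N^2)$.

Next we use the identity
$$2\sum_i\chi(i)\big(\chi(i+1)-\chi(i)\big)=\chi(t_1)^2-\sum_i\big(\bar h^Tr(i)\big)^2 .$$
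It gives
$$\|u(t_1)\|^2-\|u(t_0)\|^2=2\epsilon v(t_0)\chi(t_1)-\epsilon^2\sum_i\big(\bar h^Tr(i)\big)^2+O(\epsilon^2N^2).$$

Replace $\bar h$ by $h(u(t_0))$ in the first term and by $h(u(i))$ in the second. As the sum has $O(1/\epsilon)$ terms, this again costs $O(\epsilon^2N^2)$. Finally, sum over the neurons. The first terms add up to $2z(t_0)^T(R(t_1)-R(t_0))=O(1)$, and the errors add up to $O(M)$. $\square$

#### Combining the Two Terms

With probability at least $1-\delta$, the initialization satisfies
$$\|e(0)\|\le\|y\|+\sqrt{n/\delta},\qquad\|U(0)\|_F^2\le(d+1)m,\qquad\lambda_{\min}(G(0))\ge\tfrac34\lambda_G .$$
This follows from $\mathbb E\|z(0)\|^2=n/2$ and the law of large numbers. The rest of the proof is deterministic.

Let $\bar T$ be the first time that is not good. For small $\eta_0$, iterating Lemma 4 gives the error bound in (b) for all $t\le\bar T$. So $\|z\|\le B$ and $\|r\|\le1$ up to time $\bar T$, for a constant $B$. Cut $[0,t]$ into $O(1+t/\sqrt m)$ windows. Lemma 6 then gives (5) for $t\le\bar T$.

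By (1) and (2), the first-order changes of $v_j^2$ and $\|u_j\|^2$ agree. Hence step $i$ increases $\|v\|^2-\|U\|_F^2$ by at most $r(i)^TG(i)r(i)$. Together with (5), this yields
$$\sum_j\|\theta_j(t)\|^2\le(d+2)m+O(1+t/\sqrt m)\le Mm$$
for $t\le\min\{\bar T,cm^{3/2}\}$. So if $\bar T\le cm^{3/2}$, then $\bar T=T_\lambda$. This proves (b).

By Lemma 5, each window changes $\theta_j$ by an $O(\epsilon)$ fraction of its norm. Multiplying over the windows gives the displacement bound in (a) for $t\le\min\{T_\lambda,m\}$. For such $t$ we get $\|G(t)-G(0)\|=O(\epsilon+t/m)$. Hence $T_\lambda\ge cm$, which proves (a).

Under the hypotheses of (c), (5) gives
$$\|U(0)\|_F^2-\|U(t)\|_F^2\ge\tfrac12\lambda\alpha\eta^2t\qquad\text{for }\sqrt m\le t\le\min\{T_\lambda,cm^{3/2}\}.$$
The left side is at most $(d+1)m$, so every such $t$ is at most $2(d+1)m/(\lambda\alpha\eta^2)$. By the condition on $m$, this is less than $\lfloor cm^{3/2}\rfloor$, which proves the bound on $T_\lambda$. The left side is also at most $2\|U(0)\|_F\|U(t)-U(0)\|_F$, which proves the lower bound on the distance. $\square$

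The collapse of $G$ is visible as a pattern in weight space.

**Corollary 1.** (Non-Homogeneity) *Suppose the inputs lie in an open half-space. There are $r_0,c_0>0$, depending only on the inputs, with the following property. In the setting of Theorem 2(c), with probability at least $1-\delta-o(1)$, there are two balls of radius $r_0$ centered on the unit sphere such that, at time $T_\lambda$, one contains at least $c_0m$ of the $u_j$ and the other at most $(4d\lambda/\lambda_G)m$.*

The two balls have equal Gaussian measure, and $\lambda$ is arbitrary. The contrast between them can therefore be made as large as we wish.

*Proof.* Take a unit vector $b$ with $b^TG(T_\lambda)b<\lambda$, and put $\psi(u)=b^Th(u)$. This function is positively homogeneous and $\sqrt n$-Lipschitz, and its Gaussian second moment is at least $\lambda_G$. Hence $\psi^2\ge\lambda_G/d$ at some unit vector.

If $r_0\le\frac12\sqrt{\lambda_G/(nd)}$, then $\psi^2\ge\lambda_G/(4d)$ on the ball of radius $r_0$ around that vector. Since $\sum_j\psi(u_j)^2<\lambda m$, this ball contains at most $(4d\lambda/\lambda_G)m$ neurons.

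For small $r_0$, a second ball can be fixed in advance inside the open cone where all gates are closed. Neurons in that cone never move. The law of large numbers gives the lower bound $c_0m$. $\square$

## 4 Discussion of Insights from Analysis

Lemma 1 and Theorem 2 confirm Rout's central observation for the jointly trained network. An optimal critic, however weak, produces a non-homogeneous cloud of neurons at every large width. For a fixed step size and critic strength,
$$\|U(t)-U(0)\|_F=\Theta(t/\sqrt m)\qquad\text{for }\sqrt m\le t\le cm .$$
The growth is linear in time, but slower by a factor $\sqrt m$ than the bound obtained by summing gradient norms.

The proof does not use a linear instability of Turing's kind. Law (5) says that every push costs the hidden layer some of its norm, whatever the sign of the push. Since the norm is finite, the features must eventually degenerate. The neurons then concentrate where the piecewise linear function $\psi$ is small.

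Theorem 1 shows that the frozen model cannot account for this effect at large width. There $\|U(t)-U(0)\|_F\le A$ for all time, so the linear term in Rout's bound is absent. The constants do not depend on $\eta$, so the conclusion also holds for gradient flows obtained as limits $\eta\to0$.

The width required in Theorem 1(a) is polynomial for quantized data. If the inputs are normalized integer vectors of length at most $F$, then $s_k\ge F^{-k}$, because a nonzero integer Gram determinant is at least one. By part (b), no condition involving only $n$, $\lambda_0$ and pairwise angles can replace the dependence on $s_3$.

## 5 Conclusion & Future Work

With two trained layers, the kernel regime survives every critic for $o(m)$ steps, and every persistent critic collapses it in $\Theta(m)$ steps. With one trained layer, it survives forever above the width $s_3^{-2}$ and can be broken below that width.

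Several questions remain open.

- We treat scalar outputs and a finite training set.
- The bounds of Theorem 2 match in $m$ but not in $\eta$ or $\alpha$, and we have no polynomial control of their dependence on the data.
- The dissipation is of order $\eta^2$ per step, so we do not prove collapse for exact gradient flow.
- We verify persistence for optimal critics and for label noise, but not for a critic that takes one gradient step per round. The critic in Theorem 1(b) is designed rather than trained.
- We do not describe the dynamics after time $T_\lambda$.

## 6 Broader Impact

This work is theoretical. Its practical caution is that a small, steady training error during adversarial training does not certify that the learned features are stable.

# Appendix

## A More Related Works

**Duration of the kernel regime.** Boix-Adserà and Littwin (2023) give tight conditions for the kernel approximation, for differentiable models under a fixed square loss. For ReLU networks with gradients that do not vanish, the width in Xu and Zhu (2021) and in the projection-free analysis of Cayci et al. (2021) grows with the horizon. Those two works allow infinite input spaces, which we do not. Franceschi et al. (2022) and Cao et al. (2026) use tangent kernels to analyze adversarial training.

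**Drift caused by oscillation.** For smooth models, label noise is known to produce a slow drift toward flatter minima (Blanc et al. 2020; Damian, Ma, and Lee 2021; Li, Wang, and Arora 2022). Deterministic oscillation can do the same (Arora, Li, and Panigrahi 2022). Law (5) is a pathwise, non-smooth counterpart of these results. The comparison of the two layers' norms is a discrete form of the balance identity of Du, Hu, and Lee (2018).

**Boundedness near hyperplanes.** The induction on rank in Lemma 2 is modeled on three classical results:

- the perceptron cycling theorem (Block and Levin 1970);
- the boundedness of successive projections (Aharoni, Duchet, and Wajnryb 1984; Meshulam 1996);
- oscillation inequalities for reflected processes (Dai and Williams 1995).

Lemma 3 uses the standard passage to a differential inclusion (Benaïm, Hofbauer, and Sorin 2005; Davis et al. 2020).

## B Technical Proofs

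### B.1 Proof of Theorem 1(b)

Constants here depend only on the quantities named in the statement. The matrices $H^\infty$ and $G^\infty$ are continuous functions of $X^TX$. By compactness, $\lambda_0$ and $\lambda_G$ are bounded below in terms of $n$ and the lower bound on $s_2$.

**Geometry.** Since $s_3$ is small compared with $s_2$, it is attained by a triple, say $x_1,x_2,x_3$. Write
$$x_3=c_1x_1+c_2x_2+s\nu,$$
where $\nu$ is a unit vector orthogonal to $x_1$ and $x_2$. Here $s_3\le s\le s_3/s_2$ and $c_1,c_2=O(1)$.

Each of the three inputs is within $s_3/s_2\le1/2$ of the span of the other two. By (3), each $p\le3$ therefore has a *partner* $q\le3$, $q\ne p$, with $|x_p^Tx_q|\ge s_2/3$.

Let $\beta$ be a small constant, and put $\ell=\epsilon\beta$ and $\ell_0=s_2\ell/3$. Call a neuron a *candidate* if initially
$$v=1,\qquad 0<a_1,a_2<\ell_0,\qquad 0<\nu^Tu<\min\{1,\ell_0/(4s)\},\qquad\|h(u)\|\le C'.$$
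The constant $C'$ is chosen so that the last condition has probability at least $1/2$ given the others. A given neuron is then a candidate with probability $\Omega(\ell_0^2\min\{1,\ell_0/s\})$.

**A ratchet.** We prescribe $R$ as a polygonal path in its first three coordinates, traversed in steps with $\|r\|_\infty\le\eta L/2$. A change $b_p$ in $R_p$ moves the candidate by $\epsilon b_px_p$ while its gate $p$ is open. It has no effect on the candidate while that gate is closed.

First use $R_1$ and $R_2$ to bring $a_1$ and $a_2$ to a common positive value, so small that $0<a_3<\ell_0/3$. Call the candidate *ready* if $a_1,a_2,a_3\in(0,\ell_0)$. We use two operations on a ready candidate.

- *Stroke.* Change $R$ by $\beta(-c_1,-c_2,1,0,\dots,0)$. The candidate moves by $\ell s\nu$. This leaves $a_1$ and $a_2$ unchanged and increases $a_3$ by $\ell s^2$.
- *Reset of $R_p$.* Let $q$ be the partner of $p$, and take $w\in\operatorname{span}(x_p,x_q)$ with $x_p^Tw=0$ and $x_q^Tw=1$. Move the candidate by $2\ell w$; gates $p$ and $q$ stay open. Then move it by $-\ell\operatorname{sign}(x_p^Tx_q)x_q$, using only $R_q$; gate $q$ stays open and gate $p$ closes. Undo the stroke's change in $R_p$, which now has no effect. Finally, retrace the two moves.

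A stroke followed by the three resets restores $R$ and advances the candidate by $\ell s\nu$. For small $s_3$ we have $\ell s^2\le\ell_0/3$. We can therefore repeat the cycle, ready after every stroke, until $a_3$ has grown by at least $\ell_0/3$. By then the candidate has moved at least $\ell_0/(3s)$. We stop earlier if its displacement reaches $\beta\sqrt m$. Throughout, $\|R\|=O(\beta)$.

**The other neurons.** Lemma 2 applies to every neuron with a common parameter $\rho=O(\ell)$, which we take to be at least $\ell$. Call a neuron *crowded* if it starts within $9\rho$ of two walls. This has probability $O(\beta^2/m)$, and every candidate is crowded. By Lemma 2(ii) with $k=1$, a neuron that is not crowded moves at most $7\rho$.

Let $\mathcal E_j$ be the event that:

- neuron $j$ is a candidate;
- no other neuron is crowded;
- the initial output of the other neurons is within $L/8$ of $y$ in each coordinate.

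On $\mathcal E_j$, for large $m$ and small $\beta$,
$$\|e(0)\|_\infty\le L/4,\qquad\|z(t)-z(0)\|_\infty=O(\beta)\le L/4 .$$
Hence $\gamma=e+r/\eta$ lies in $[-L,L]^n$, and a critic realizes the prescribed path. If the labels are more than $L$ apart, the outputs remain distinct, and the critic need not depend on $x$.

**Probability.** Consider the third condition in $\mathcal E_j$. The vectors $v_ih_i$ are independent and centered, with covariance $G^\infty$ and uniformly bounded third moments. By the multivariate central limit theorem, this condition has probability at least $2c'$ for large $m$, where $c'>0$ does not depend on $\beta$.

Choose $\beta$ so that some other neuron is crowded with probability at most $c'$. The first condition is independent of the other two, and the events $\mathcal E_j$ are disjoint. Their union therefore has probability
$$\Omega\big(m\ell_0^2\min\{1,\ell_0/s\}\big)=\Omega\big(\min\{1,1/(s_3\sqrt m)\}\big).\qquad\square$$

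### B.2 Proof of Lemma 3

Suppose there is a counterexample for every $Q$. Interpolate linearly, and consider the paths
$$\tau\mapsto\big(w(Q\tau)-w(0)\big)/Q,\qquad \tau\in[0,1].$$
They are uniformly Lipschitz. Along a subsequence:

- the paths converge uniformly to a path $\bar w$;
- the vectors $b$ converge to a vector $\bar b$;
- the gates converge weak-$*$ to functions $\bar\pi_p$ with values in $[0,1]$;
- $x_p^Tw(0)/Q$ converges to some $a_p^0\in[-\infty,\infty]$.

Then $\bar w'=\sum_p\bar b_p\bar\pi_px_p$ almost everywhere. Put $a_p=a_p^0+x_p^T\bar w$. Almost everywhere, $\bar\pi_p=1$ on $\{a_p>0\}$, $\bar\pi_p=0$ on $\{a_p<0\}$, and $x_p^T\bar w'=0$ on $\{a_p=0\}$. Hence, whether or not $a_p^0$ is finite,
$$\frac{\sigma(x_p^Tw(Q))-\sigma(x_p^Tw(0))}Q\ \longrightarrow\ \int_0^1\bar\pi_p\,x_p^T\bar w'\,d\tau .$$
Multiplying by $b_p$ and summing over $p$ gives
$$\frac{b^T\big(h(w(Q))-h(w(0))\big)}Q\ \longrightarrow\ \int_0^1\|\bar w'\|^2d\tau\ \ge\ 0 .$$
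This contradicts the assumption that every term of the sequence is below $-\zeta$. $\square$
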